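# A SHARP LOAD THRESHOLD FOR CONTINUOUS TIME DYNAMIC NETWORK LOADING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the Dynamic Network Loading Problem (DNLP) in which the travel time on an arc is a function of the amount of flow on it. Farver (2001) showed that affine arc performance functions and stepwise departure rates give a unique solution, which is First In First Out (FIFO) and piecewise linear. We extend the analysis to all positive, nondecreasing, Lipschitz arc performance functions and bounded departure rates.

Define the load of an arc as the largest slope of its performance function times the sum of the peak departure rates of the paths using it. Suppose that paths have at most $L\ge2$ arcs and that no load exceeds $\rho_L=(L-1)^{L-1}/L^L$. We prove that the solution is strongly FIFO and that path travel times are Lipschitz in the suitably normalized cumulative departures. The constants are absolute: they do not depend on the network, the horizon or the performance functions. The threshold $\rho_L$ is sharp. Under any larger bound on the loads, every non-affine function violates FIFO in some otherwise affine network, and no such constants exist even for affine networks.

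Finally, for affine arcs and departure rates that are stepwise on a grid no coarser than the least free flow time, we determine the worst-case number of breakpoints on every network, up to a factor independent of the horizon. This corrects the bound given by Farver. The number can be exponential in the horizon on a network of three arcs.

# CHAPTER 1

# INTRODUCTION

Dynamic Traffic Assignment models predict how congestion develops over time. Each evaluation of such a model requires a network loading, in which time-dependent path flows are converted into arc flows and travel times. A loading is useful if it exists and is unique, if vehicles do not overtake one another, and if small errors in the demand cause small errors in the travel times.

## 1.1 Motivation

Affine arc performance functions guarantee FIFO, but they make even the lightest traffic slower than free flow. Nonlinear functions avoid this defect, and they preserve FIFO on an arc whose entrance rate is small enough.

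In a network, however, the entrance rate of an interior arc is not part of the data. When an arc is emptying, later vehicles gain on earlier ones, and a path's flow leaves at a higher rate than it entered. The faster flow can then cause a stronger compression of other paths downstream. We determine the exact load at which this feedback can become unbounded.

## 1.2 Objectives and Contributions

For positive, nondecreasing, Lipschitz arc performance functions, and paths of at most $L\ge2$ arcs, we:

- show that the unique solution can be computed exactly, with or without FIFO, for piecewise affine performance functions and stepwise departure rates (Theorem 1);
- prove that loads at most $\rho_L$ give $|s_a'-1|\le1/L$ for every exit time function $s_a$, on networks with or without cycles (Theorem 2);
- prove that, at such loads, changing each cumulative departure function by at most $\varepsilon$ times its peak rate, while respecting the peak rates, changes every path travel time by at most $88\varepsilon$ (Theorem 3);
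- prove that both conclusions fail if $\rho_L$ is replaced by any larger number (Theorem 4); and
- give matching bounds on the number of breakpoints for affine arcs, when the demand grid is no coarser than the least free flow time (Theorem 5).

Theorems 2–4 are the main result. Corollary 1 extends Theorem 2 to a statement that contains Farver's network FIFO theorem as its affine case.

## 1.3 Background

### 1.3.1 The FIFO Property

Friesz et al. (1993) introduced the model and proved FIFO for affine functions. Xu et al. (1999) treated nonlinear functions under a boundedness condition. The underlying single-arc principle, which we also use, is that FIFO holds when the slope times a bound on the arc's entrance rate is less than one. Farver reports related results of Chabini and Kachani (1999) for continuously differentiable functions. Daganzo (1995) and Nie and Zhang (2005) examined the failures of the model on a single arc; the latter include FIFO violations for a piecewise linear function. We know of no earlier sharp condition for networks in terms of departure rates and path length.

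Thresholds that depend on path length do occur in packet networks. Charny and Le Boudec (2000) bound queueing delays when utilization is below $1/(L-1)$, and Bennett et al. (2002) use a recursive construction to obtain large delays above that level. Our Lemma 3 follows the same recursive plan, although the model and the threshold differ.

### 1.3.2 Dependence on the Demand

Continuity of travel times in the path flows was proved by Zhu and Marcotte (2000) under strong FIFO, by Han and Friesz (2012) for affine functions without rate bounds, and by Meunier and Wagner (2008) for a general class of FIFO models. These results are qualitative. Theorem 3 needs a load condition, but it gives an explicit constant that does not grow with the network or with time.

### 1.3.3 Exact Solutions

Farver gave an exact algorithm for the affine, stepwise problem. She left open the extension to piecewise linear functions and the tightening of her breakpoint bounds. Theorems 1 and 5 address these questions. The induction over time intervals in Theorem 1 is standard and appears in several of the works above.

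## 1.4 Outline

Chapter 2 formulates the model and establishes the threshold. Chapter 3 counts breakpoints. Chapter 4 discusses limitations and open questions.

# CHAPTER 2

# A LOAD THRESHOLD FOR THE DYNAMIC NETWORK LOADING PROBLEM

## 2.1 Discussion of Assumptions

The network has a finite set $A$ of arcs and a finite set of paths. Every arc lies on a path, and every path consists of at most $L$ distinct arcs, where $L\ge2$.

Each arc performance function $D_a:[0,\infty)\to(0,\infty)$ is nondecreasing and Lipschitz. We do not assume convexity or differentiability.

Each path $p$ has a peak rate $M_p>0$. Departure rates $f_p$ are *admissible* if they are measurable, satisfy $0\le f_p\le M_p$, and vanish outside a bounded interval $[0,T]$. Stepwise and piecewise affine functions always have finitely many pieces.

## 2.2 Notation and Definitions

**Path variables**

- $F_p(t)=\int_{-\infty}^t f_p$: cumulative departures on path $p$.

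**Arc and arc-path variables**

- $U_{ap},V_{ap}$: cumulative entrance and exit flows of path $p$ on arc $a$;
- $u_{ap},v_{ap}$: their derivatives;
- $U_a,V_a,u_a,v_a$: the corresponding sums over the paths $p\ni a$;
- $X_a$, $s_a$: the total flow and the exit time function of $a$;
- $\beta_a=D_a(0)$, and $\Delta=\min_a\beta_a$;
- $B_a$: the least Lipschitz constant of $D_a$.

**Load.** The *load* of arc $a$ is $B_a\sum_{p\ni a}M_p$. An affine arc has limiting exit rate $1/B_a$, so its load is the ratio of peak demand to capacity. We put

$$\rho_L=\frac{(L-1)^{L-1}}{L^L}=\max_{0\le y\le1}y(1-y)^{L-1},\qquad \Lambda=\Big(1-\frac1L\Big)^{-(L-1)}.$$

Then $2\le\Lambda<e$ and $\rho_L\Lambda=1/L$. For example, $\rho_2=1/4$ and $\rho_3=4/27$, while $\rho_L\sim1/(eL)$ for large $L$.

**FIFO property.** An arc is *strongly FIFO* if there is $\gamma>0$ such that $s_a(t_2)-s_a(t_1)\ge\gamma(t_2-t_1)$ whenever $t_1<t_2$.

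## 2.3 Formulation of the Dynamic Network Loading Problem

A solution consists of nondecreasing, right-continuous functions $U_{ap},V_{ap}$ on $\mathbb R$ that vanish for $t\le0$ and satisfy the following equations.

*Flow conservation:*

$$U_{ap}=F_p\ \text{ if $a$ is the first arc of $p$},\qquad U_{ap}=V_{a'p}\ \text{ if $a$ follows $a'$ on $p$}.\tag{1}$$

*Arc dynamics and performance:*

$$X_a=U_a-V_a\ge0,\qquad s_a(t)=t+D_a(X_a(t)).\tag{2}$$

*Flow propagation:*

$$V_{ap}(t)=\int_{\{z\,:\,s_a(z)\le t\}}dU_{ap}(z).\tag{3}$$

Equation (3) does not presuppose FIFO. The travel time of a path is the composition of its exit time functions, minus the departure time.

## 2.4 Analysis of the Dynamic Network Loading Problem

### 2.4.1 Analysis of One Arc

We use the following chain rule. If $X\ge0$ is a Lipschitz function of one or two variables, then almost everywhere

$$\nabla(D_a\circ X)=b\,\nabla X\quad\text{for some }b\in[0,B_a].\tag{4}$$

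Indeed, every increment of $D_a\circ X$ is the corresponding increment of $X$ times a number in $[0,B_a]$. Where both functions are differentiable, the same holds for their directional derivatives, and this gives (4). For affine $D_a$ we take $b=B_a$.

**Lemma 1** *Suppose that $V_a$ and all $U_{ap}$ are Lipschitz on $(-\infty,t_0]$. Then, almost everywhere on this interval,*

$$s_a'=1+b\,(u_a-v_a),\qquad b=b(t)\in[0,B_a].\tag{5}$$

*Suppose also that $s_a'\ge\gamma>0$ almost everywhere there. Then each $t'\le t_0+\Delta$ equals $s_a(t)$ for exactly one $t\le t_0$, and $V_{ap}(t')=U_{ap}(t)$. The functions $V_{ap}$ are Lipschitz on $(-\infty,t_0+\Delta]$, and almost everywhere*

$$v_{ap}(t')=\frac{u_{ap}(t)}{s_a'(t)},\qquad v_a(t')=(1-\omega)u_a(t)+\omega v_a(t),\tag{6}$$

*where $\omega=b(t)v_a(t')$. If $b(t)v_a(t)\le1$, then $0\le\omega\le1$.*

**Proof of Lemma 1:**

Equation (5) follows from (2) and (4). Under the second assumption, $s_a$ is a bi-Lipschitz map of $(-\infty,t_0]$ onto an interval containing $(-\infty,t_0+\Delta]$. Flow entering after $t_0$ leaves after $t_0+\Delta$. The domain of integration for $V_{ap}(t')$ in (3) is therefore $(-\infty,t]$, and $V_{ap}(t')=U_{ap}(t)$.

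Differentiation gives the first identity in (6). Summing it over $p$ and using (5) gives the second. Finally, $\omega=bu_a/(1-bv_a+bu_a)$, with the right side evaluated at $t$. This proves the last assertion. □

### 2.4.2 Existence, Uniqueness and FIFO for General Networks

**Theorem 1** *For admissible departure rates, the following properties hold:*

*(i) the DNLP has a unique solution, and the network empties in finite time; and*

*(ii) if every $D_a$ is piecewise affine and every $f_p$ is stepwise, then all $U_{ap}$, $V_{ap}$, $X_a$ and $s_a$ are piecewise affine, possibly with jumps. They can be computed with finitely many arithmetic operations and comparisons.*

**Proof of Theorem 1:**

All flows vanish on $(-\infty,0]$. Suppose that the solution is uniquely determined on $(-\infty,i\Delta]$. Since $s_a(z)\ge z+\Delta$, only times $z\le i\Delta$ contribute to (3) when $t\le(i+1)\Delta$. Thus (3) determines $V_{ap}$ up to $(i+1)\Delta$, as a nondecreasing, right-continuous function with $V_{ap}(t)\le U_{ap}(t-\Delta)$. Equations (1) and (2) then determine the remaining variables.

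Since $X_a\le\sum_pF_p(T)$, all arc travel times are bounded by some $\bar D$. The network is therefore empty after $T+L\bar D$. This proves (i).

For (ii), suppose that the functions are piecewise affine up to $i\Delta$. Subdivide $[0,i\Delta]$ at their breakpoints, and at the ends of the intervals on which $X_a$ stays in one piece of $D_a$. On each resulting open interval, $u_{ap}$ is constant and $s_a$ is affine.

The flow entering on such an interval leaves at a constant rate over an interval, or at a single instant if $s_a$ has slope zero. A jump of $U_{ap}$ also leaves at a single instant. Hence $V_{ap}$ is a finite sum of explicit piecewise affine functions up to $(i+1)\Delta$. By (i), finitely many such steps suffice. □

**Theorem 2** *Suppose that every arc has load at most $\rho_L$. For all admissible departure rates, the cumulative flows are Lipschitz, and almost everywhere:*

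*(i) $u_{ap}\le\Lambda M_p$;*

*(ii) $B_au_a\le1/L$ and $B_av_a\le1/L$; and*

*(iii) $1-1/L\le s_a'\le1+1/L$.*

*In particular, every arc is strongly FIFO with $\gamma=1/2$.*

**Proof of Theorem 2:**

*Induction Hypothesis.* On $(-\infty,i\Delta]$, all $V_{ap}$ are Lipschitz and $B_av_a\le1/L$. Moreover, $v_{ap}\le M_p(1-1/L)^{-k}$ if $a$ is the $k$th arc of $p$.

*Base Case.* For $i=0$ all flows vanish.

*Induction Step.* By (1), if $a$ is the $k$th arc of $p$, then on $(-\infty,i\Delta]$

$$u_{ap}\le M_p(1-1/L)^{-(k-1)}\le\Lambda M_p.$$

Hence $B_au_a\le\Lambda\rho_L=1/L$, and (5) gives (iii) on this interval.

Now apply Lemma 1. The first identity in (6) extends the bound on $v_{ap}$ to $(i+1)\Delta$. The second expresses $v_a(t')$ as a convex combination of $u_a(t)$ and $v_a(t)$, and so extends the bound on $B_av_a$. □

If only FIFO is wanted, the load condition can be dropped on part of the network. Let $A_0$ be the smallest set of arcs that contains every non-affine arc and, with each of its arcs, every arc preceding it on some path.

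**Corollary 1** *If every arc of $A_0$ has load at most $\rho_L$, then for any admissible departure rates the cumulative flows are Lipschitz and every arc is strongly FIFO.*

**Proof of Corollary 1:**

Each path meets $A_0$ in an initial segment. Thus $A_0$ is a self-contained network to which Theorem 2 applies.

The remaining arcs are affine, and for them we use Farver's argument. Suppose that on $(-\infty,i\Delta]$ all $V_{ap}$ are Lipschitz and $1-B_av_a\ge\gamma_i>0$ for $a\notin A_0$. There, $B_au_a\le C_i$ for some constant $C_i$, and $s_a'\ge\gamma_i$ by (5). Lemma 1 gives Lipschitz continuity on the next interval, together with

$$1-B_av_a(s_a(t))=\frac{1-B_av_a(t)}{1-B_av_a(t)+B_au_a(t)}\ge\frac{\gamma_i}{\gamma_i+C_i}.$$

The network empties after finitely many steps, and thereafter $s_a'=1$. □

For an affine network, $A_0$ is empty and there is no load condition. This is the case treated by Farver.

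### 2.4.3 Sensitivity of the Solution

An error in the demand changes travel times, and these changes create further errors in the flows downstream. To control this feedback all the way up to $\rho_L$, we bound the error in a flow by a concave function of its rate. The function we use is

$$g(x)=\min\{x,\ 1,\ 3-x\},\qquad0\le x\le\Lambda.$$

It is concave, with $g(0)=0$ and $0\le g\le1$.

**Lemma 2** *Let $0\le k\le L-1$ and let $x_j,y_j\in[0,\Lambda]$ for $1\le j\le k$. Define*

$$S_j=1+\rho_L(x_j-y_j),\qquad G_j=\frac1{S_1\cdots S_j},\qquad Z_j=\rho_L\sum_{i=1}^jG_i\big(g(x_i)+g(y_i)\big),$$

*with $G_0=1$ and $Z_0=0$. Then $1/e<G_j\le\Lambda$ for all $j$, and*

$$Z_k\le g(G_k)-\tfrac1{25}.$$

**Proof of Lemma 2:**

The bounds on $G_j$ follow from $|S_j-1|\le1/L$. Since $\rho_L\le1/(2L)$, we also have

$$-(L-1)\ln(1-\rho_L)\le(L-1)\rho_L(1+\rho_L)\le(1-1/L)^Le^{1/(2L)}\le1/e.$$

Consequently,

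$$(1+\rho_L)^j\le(1-\rho_L)^{-j}\le e^{1/e}\qquad(0\le j\le L-1).\tag{7}$$

Put $c=2(e^{1/e}-1)$, so that $c<0.89$.

For $x,y\in[0,\Lambda]$ we claim that $r(x-y)+g(x)+g(y)\le E(r)$, where

$$E(r)=\begin{cases}2+|r|,&|r|\le1,\\[2pt]3+(|r|-1)\Lambda,&r\le-1.\end{cases}$$

For $0\le r\le1$, convex combinations of the three lines defining $g$ give $g(x)+rx\le1+2r$ and $g(y)-ry\le1-r$. The case $-1\le r\le0$ follows by exchanging $x$ and $y$. For $r\le-1$, use $g(x)\le x$ and $g(y)\le3-y$.

For any number $q$, the quantities $\pi_j=(Z_j-q)/G_j$ satisfy

$$\pi_0=-q,\qquad\pi_j=S_j\pi_{j-1}+\rho_L\big(g(x_j)+g(y_j)\big).$$

Since $S_j>0$, induction gives $\pi_j\le r_j$ whenever $r_0=-q$ and $r_j=r_{j-1}+\rho_LE(r_{j-1})$. The table lists three solutions of this recursion. The ranges hold for $j\le L-1$, by (7) and the definition of $\Lambda$.

| $q$ | $r_j$ | Range of $r_j$ | Conclusion |
|---|---|---|---|
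| $0$ | $2(1+\rho_L)^j-2$ | $[0,c]$ | $Z_k\le cG_k$ |
| $c$ | $2-(2+c)(1-\rho_L)^j$ | $[-c,0]$ | $Z_k\le c$ |
| $4-3/\Lambda$ | $3/\Lambda-1-3(1-1/L)^j$ | $(-\infty,-1]$ | $Z_k\le4-3/\Lambda-G_k$ |

Now $(1-c)G_k>0.11/e>1/25$, $\ 1-c>1/25$, and $4-3/\Lambda<4-3/e<2.9$. Thus $Z_k+1/25$ is at most each of $G_k$, $1$ and $3-G_k$. □

**Theorem 3** *Suppose that every arc has load at most $\rho_L$. Let $f$ and $\tilde f$ be admissible departure rates with*

$$|F_p(t)-\tilde F_p(t)|\le\varepsilon M_p\qquad\text{for all }p\text{ and }t.$$

*Then the two solutions have the following properties:*

*(i) $|s_a(t)-\tilde s_a(t)|\le51\varepsilon/L$ for every arc and entrance time; and*

*(ii) the travel times differ by at most $88\varepsilon$ for every path and departure time.*

**Proof of Theorem 3:**

For $\lambda\in[0,1]$, load the network with the admissible rates $(1-\lambda)f+\lambda\tilde f$. Theorem 2 applies for every $\lambda$.

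We first justify differentiation in $\lambda$. Suppose that all cumulative flows are jointly Lipschitz in $(t,\lambda)$ for $t\le i\Delta$. Then so is $s_a$. Since $s_a'\ge1/2$, the map $(t,\lambda)\mapsto(s_a(t,\lambda),\lambda)$ is bi-Lipschitz. The identity

$$V_{ap}(s_a(t,\lambda),\lambda)=U_{ap}(t,\lambda)$$

then extends joint Lipschitz continuity to $t\le(i+1)\Delta$. These maps and their inverses preserve null sets, so the calculations below are valid for almost every $(t,\lambda)$.

Write a dot for $\partial/\partial\lambda$, and suppress $\lambda$. By (4), with the same $b$ as in (5),

$$\dot s_a(t)=b\,\big(\dot U_a(t)-\dot V_a(t)\big).\tag{8}$$

Differentiating the identity above gives, for $t'=s_a(t)$,

$$\dot V_{ap}(t')=\dot U_{ap}(t)-v_{ap}(t')\,\dot s_a(t).\tag{9}$$

We sum (9) over $p$ and compare with (6). Rates and errors turn out to be averaged with the same weight $\omega\in[0,1]$:

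$$(v_a,\dot V_a)(t')=(1-\omega)\,(u_a,\dot U_a)(t)+\omega\,(v_a,\dot V_a)(t).\tag{10}$$

Consider the set

$$K=\{(x,w):\ 0\le x\le\Lambda,\ \ |w|\le\varepsilon(1+50g(x))\}.$$

It is convex and contains the origin.

*Induction Hypothesis.* For every arc and almost every $(t,\lambda)$ with $t\le i\Delta$, both $(B_a/\rho_L)(u_a,\dot U_a)$ and $(B_a/\rho_L)(v_a,\dot V_a)$ belong to $K$.

*Base Case.* For $i=0$ both vectors vanish.

*Induction Step.* Let $t'\le(i+1)\Delta$. For the exit flows, the assertion follows from (10) and convexity.

For the entrance flows, first observe that the hypothesis remains true with $b$ in place of $B_a$, because $0\le b\le B_a$ and $0\in K$. At any time up to $i\Delta$, put $x=bu_a/\rho_L$ and $y=bv_a/\rho_L$. Then $x,y\in[0,\Lambda]$, and (5) and (8) give

$$s_a'=1+\rho_L(x-y),\qquad|\dot s_a|\le\rho_L\varepsilon\big(2+50g(x)+50g(y)\big).\tag{11}$$

Fix $p\ni a$ and trace back the flow of $p$ that enters $a$ at $t'$. It has traversed $k\le L-1$ arcs, each entered no later than $t'-\Delta\le i\Delta$. Let $x_j,y_j,\dot s_j$ be the quantities in (11) at its $j$th entrance, and define $G_j$ and $Z_j$ as in Lemma 2. Let $\theta M_p$, with $0\le\theta\le1$, be the rate at which this flow departed.

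By (6), its rate after $j$ arcs is $\theta M_pG_j$. In particular, $u_{ap}(t')=\theta M_pG_k$. Repeated use of (9), starting from $|\dot F_p|\le\varepsilon M_p$, gives

$$\begin{aligned}\frac{|\dot U_{ap}(t')|}{M_p}&\le\varepsilon+\theta\sum_{j=1}^kG_j|\dot s_j|\\&\le\varepsilon+\theta\varepsilon\Big(2\rho_L\sum_{j=1}^kG_j+50Z_k\Big)\\&\le\varepsilon+50\,\varepsilon\,\theta g(G_k)\\&\le\varepsilon\big(1+50g(\theta G_k)\big).\end{aligned}$$

The third line uses $\rho_L\sum_jG_j\le\rho_L(L-1)\Lambda<1$ and Lemma 2. The last uses concavity and $g(0)=0$.

Thus $(u_{ap},\dot U_{ap})(t')/M_p\in K$. The weights $B_aM_p/\rho_L$ sum to at most one over $p\ni a$. Hence $(B_a/\rho_L)(u_a,\dot U_a)(t')\in K$, and the induction is complete.

It follows that (11) holds almost everywhere, so $|\dot s_a|\le102\rho_L\varepsilon\le51\varepsilon/L$. By the chain rule and Theorem 2(iii), the $\lambda$-derivative of the arrival time at the end of a path has absolute value at most

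$$\frac{51\varepsilon}{L}\sum_{j=0}^{L-1}\Big(1+\frac1L\Big)^j\le51(e-1)\varepsilon\le88\varepsilon.$$

Integration over $\lambda$ proves (i) and (ii) for almost every time. Continuity gives them for every time. □

Theorem 3 gives an error bound for the use of stepwise inputs. Replacing each $f_p$ by its averages over intervals of width $\delta$ preserves admissibility and gives $\varepsilon\le\delta/4$. At loads at most $\rho_L$, the resulting error in any path travel time is at most $22\delta$, however long the horizon.

### 2.4.4 Sharpness of the Threshold

A *pulse* is a rate that is constant on one interval and zero elsewhere. Fix $\rho>\rho_L$. An *amplifier of gain $G$* consists of:

- an acyclic network with affine arcs, paths of at most $L$ arcs and loads at most $\rho$;
- admissible stepwise departure rates; and
- a distinguished path $p$ of at most $L-1$ arcs, whose flow leaves it as a pulse of height $GM_p$.

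We allow the distinguished path to be empty, which gives an amplifier of gain 1.

Two scalings preserve loads and gain. We may multiply all rates and peak rates by a constant and divide all slopes by it. We may also multiply all times and intercepts by a constant. The output pulse can therefore be given any height and any duration, and it can be delayed at will.

**Lemma 3** *If $\rho>\rho_L$, there are amplifiers of arbitrarily large gain.*

**Proof of Lemma 3:**

Given an amplifier of gain $G$ and a number $0<y<\min\{\rho G,1\}$, we construct one of gain at least $(1-y)^{-(L-1)}$. Choose $m$ with $y<m<\min\{\rho G,1\}$.

*One arc.* Let an arc with $D(x)=1+x$ receive flow at rate $m$ from time 0. Put $t_0=0$ and $t_{n+1}=s(t_n)$. By Lemma 1, the exit rate on $(t_n,t_{n+1})$ is a constant $v_n$, where

$$v_0=0,\qquad v_{n+1}=\frac m{1+m-v_n}.$$

We have $0\le m-v_{n+1}\le m(m-v_n)$, so $v_n\to m$. Fix $n$ with $v_n>y$, and stop the entering flow at $t_n$. The exit rate on $(t_n,t_n+1)$ is then $v_n$, whatever enters after $t_n$.

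Suppose that a second pulse, of height $r'\le v_n-y$ and duration at most 1, starts to enter at $t_n$. While it enters,

$$s'=1+r'-v_n\in[1-m,\ 1-y].\tag{12}$$

It therefore leaves as a shorter pulse, with its height divided by this constant.

*The new amplifier.* Place $L-1$ such arcs in series to form the new distinguished path. Send along it a pulse of duration 1 whose height and peak rate are $r>0$, where

$$r(1-m)^{-(L-1)}\le v_n-y,\qquad r+m/G\le\rho.$$

At the tail of each new arc, attach a separate copy of the given amplifier, scaled to deliver a pulse of height $m$ and duration $t_n$. Extend the distinguished path of that copy by this one arc. Proceeding along the series, time each copy so that its pulse ends just as the new pulse arrives. Finally, translate time so that all departures occur after 0.

The network is acyclic, its paths have at most $L$ arcs, and each new arc has load $r+m/G\le\rho$. The choice of $r$ ensures that (12) applies on every new arc. The gain is therefore at least $(1-y)^{-(L-1)}$.

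*Conclusion.* Suppose that the supremum $\Gamma$ of all gains is finite. If $\rho\Gamma\ge1$, we may let $y\to1$ and obtain unbounded gains. Otherwise we let $y\to\rho\Gamma$ and obtain $\Gamma\ge(1-\rho\Gamma)^{-(L-1)}$. Then

$$\rho\le\rho\Gamma(1-\rho\Gamma)^{L-1}\le\rho_L,$$

which is a contradiction. □

**Theorem 4** *Let $\rho>\rho_L$. Consider acyclic networks with paths of at most $L$ arcs, loads at most $\rho$, and admissible stepwise departure rates. The following properties hold:*

*(i) for every positive, nondecreasing, Lipschitz function $D$ that is not affine, there is such a network in which one arc has performance function $D$, all other arcs are affine, and a positive amount of flow is overtaken;*

*(ii) among such networks with only affine arcs, there is no common positive lower bound on $s_a'$; and*

*(iii) among such networks with only affine arcs, Theorem 3(ii) fails with any finite constant in place of 88.*

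**Proof of Theorem 4:**

(i) For $Y>0$, define $\phi(x)=D(x)+D(Y-x)$ on $[0,Y]$. If $\phi$ were constant for every $Y$, then $D-D(0)$ would be additive and continuous, and hence linear. We may therefore fix $Y$ for which $\phi$ is not constant. Since $\phi(0)=\phi(Y)$, there are $x_1<x_2$ with $\phi(x_1)>\phi(x_2)$.

Send into an arc with function $D$ a pulse of height $m$ and duration $Y/m<D(0)$, measuring time from its start. Nothing leaves while the pulse enters. The vehicle with cumulative number $x$ therefore leaves at $t(x)=x/m+D(x)$, which is strictly increasing in $x$. At that time the arc holds $Y-x$, so

$$s(t(x))=x/m+\phi(x).$$

For large $m$, we have $t(x_1)<t(x_2)$ but $s(t(x_1))>s(t(x_2))$.

Add a path consisting of this arc alone, with a small rate on short intervals around $t(x_1)$ and $t(x_2)$. This flow enters after the pulse and does not change the pulse's exit times. It changes $X$ by at most its own total amount. If it is small enough, its second part therefore overtakes its first.

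By Lemma 3, the pulse can be delivered by a path whose peak rate is arbitrarily small. The load of the arc can thus be made at most $\rho$.

(ii) Take $G>1/\rho$ in the construction of Lemma 3, and let $y\to1$ in (12).

(iii) Use an amplifier to send a pulse of height $m$ and duration 1, starting at a time $t_0$, into an arc with $D(x)=1+x$. Add a path consisting of this arc alone and carrying no flow. For any $m$, a large gain and a small peak rate on the added path keep the load at most $\rho$.

Now delay every departure by $\varepsilon\in(0,1)$. Each $F_p$ changes by at most $\varepsilon M_p$. At time $t_0+\varepsilon$ the arc holds $m\varepsilon$ in the original solution and nothing in the delayed one. The travel time of the added path changes by $m\varepsilon$, and $m$ is arbitrary. □

# CHAPTER 3

# THE NUMBER OF BREAKPOINTS

An exact algorithm that lists the pieces of the solution must do work at every breakpoint. We now count the breakpoints in the affine case.

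## 3.1 Notation and Definitions

Fix the arcs, the paths and the intercepts $\beta_a$, and let $D_a(x)=\beta_a+B_ax$. Fix $0<\delta\le\Delta$ and let $T=N\delta$. Departure rates are constant on each *cell* $(j\delta,(j+1)\delta)$. By Theorem 1 and Corollary 1, all exit rates are stepwise. A *breakpoint* is a pair $(a,t)$, with $t<T$, at which some $v_{ap}$ jumps.

Write $a\to a'$ if $a'$ immediately follows $a$ on some path. A *chain* is a sequence of arcs $(a_1,\dots,a_k)$ such that $a_1$ begins some path and, for each $i<k$, either $a_{i+1}=a_i$ or $a_i\to a_{i+1}$. Its *length* is $\sum_i\beta_{a_i}$.

Let $W(t)$ be the number of nonempty chains of length less than $t$, and put

$$Q(N)=\sum_{j=1}^NW(j\delta).$$

Let $H$ be the largest free flow time of a path, and let $h=\lfloor H/\delta\rfloor+1$.

## 3.2 Matching Bounds

**Theorem 5** *In the setting of Section 3.1, the following properties hold:*

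*(i) for all slopes and departure rates, there are at most $Q(N)$ breakpoints; and*

*(ii) for every $N>h$, there are positive slopes and departure rates, with arbitrarily small loads, for which the total exit rates $v_a$ together have at least $Q(N-h)$ jumps before $T$.*

*In particular, the worst-case number of breakpoints is $\Theta(Q(N))$ as $N\to\infty$.*

**Proof of Theorem 5:**

A *signal* is a grid time $\tau\in[0,T)$ together with a chain, possibly empty, of length less than $T-\tau$. Its actual times are $t_0=\tau$ and $t_i=s_{a_i}(t_{i-1})$. We call $t_k$ the time of the signal.

*Upper bound.* By (5) and (6), a jump of $v_{ap}$ at $s_a(t)$ requires a jump at $t$ of $v_a$ or of some $u_{aq}$. (This observation is Farver's Theorem 4.) By (1), a jump of $u_{aq}$ comes from a departure rate or from an exit rate of a preceding arc.

Each step backward through an arc $a$ reduces the time by at least $\beta_a$, so we eventually reach a jump of a departure rate. Hence every breakpoint $(a,t)$ is at the time of a signal whose chain ends in $a$. There are $Q(N)$ signals with nonempty chains, which proves (i).

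*Lower bound: small slopes.* Take $B_a=\eta\kappa_a$, where the $\kappa_a$ and the cell values of all $f_p$ are positive constants to be chosen, and let $\eta\to0$. Implied constants may depend on all data other than $\eta$.

Theorem 2 applies for small $\eta$ and bounds all rates. Thus $s_a(t)=t+\beta_a+O(\eta)$ and $s_a'=1+O(\eta)$. If $o_{ap}$ is the free flow time on $p$ before $a$, then $X_a=X_a^0+O(\eta)$, where

$$X_a^0(t)=\sum_{p\ni a}\int_{t-o_{ap}-\beta_a}^{t-o_{ap}}f_p(z)\,dz.\tag{13}$$

Define the nominal times of a signal by $z_0=\tau$ and $z_i=z_{i-1}+\beta_{a_i}$. Then

$$t_k=z_k+\eta\sum_{i=1}^k\kappa_{a_i}X^0_{a_i}(z_{i-1})+O(\eta^2).\tag{14}$$

In particular, $t_k<T$ for small $\eta$. Call a signal *late* if $\tau>H$. There are $Q(N-h)$ late signals with nonempty chains. We show that they have distinct times and that each produces a jump.

*Lower bound: distinct times.* Compare a late signal with any other signal. If their final nominal times differ, so do their times for small $\eta$.

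Otherwise, delete the longest common final segment of the two chains. This segment contributes equally to (14) for both signals. The remaining chains end at a common nominal time $z\in(H,T)$. They are not both empty, and they do not end in the same arc.

Say that one of them ends in $a$, which it enters at nominal time $z-\beta_a$. Every other entrance to $a$ in either remaining chain is at least $\Delta$ earlier. Fix $p\ni a$ and put $t^*=z-\beta_a-o_{ap}\in(0,T)$. Choose $j$ with $j\delta<t^*\le(j+1)\delta$.

For the last entrance, the interval of integration for $p$ in (13) ends at $t^*$, so it overlaps cell $j$ in positive length. For all other entrances to $a$, it ends by $t^*-\Delta\le j\delta$. Hence the difference between the two coefficients of $\eta$ in (14) is a nonzero polynomial in the $\kappa$'s and the cell values: it contains the product of $\kappa_a$ and the value of $f_p$ on cell $j$.

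There are finitely many such polynomials. Choose positive data at which none vanishes and for which every $f_p$ increases strictly from cell to cell. This is possible because the latter conditions define a nonempty open set. For small $\eta$, the time of a late signal then differs from the time of every other signal.

*Lower bound: no cancellation.* Fix a late signal with a nonempty chain. Its initial segments are also late signals. Therefore, only departure rates can jump at $t_0$, and only exit rates of $a_i$ can jump at $t_i$ for $i\ge1$.

Write $[\,\cdot\,]$ for the jump of a function. For $a=a_i$, equations (5) and (6) give

$$[v_{ap}](t_i)=\frac{[u_{ap}](t_{i-1})-\eta\kappa_a\,v_{ap}(t_i-)\,\big([u_a]-[v_a]\big)(t_{i-1})}{s_a'(t_{i-1}+)}.\tag{15}$$

Since $\tau>H$, for small $\eta$ the flow of any $p\ni a$ that leaves near $t_i$ departed during $(0,T)$. Thus $v_{ap}(t_i-)$ stays between two positive constants as $\eta\to0$, and so does the denominator.

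Call a quantity *alternating* if, for some integer $n\ge0$, its quotient by $(-\eta)^n$ stays between two positive constants as $\eta\to0$. A nonempty finite sum of alternating quantities is alternating, because the terms with least $n$ dominate and have the same sign. Multiplication by $-\eta$ also preserves the property.

Let $\ell_i$ be the number of indices $j<i$ with $a_{j+1}=a_j$. We claim that $(-1)^{\ell_i}[v_{a_ip}](t_i)$ is alternating for every $p\ni a_i$. There are three cases, with $a=a_i$ in each.

- If $i=1$, then $[v_a](t_0)=0$. The jumps $[u_{aq}](t_0)$ are positive constants for the paths beginning with $a$, of which there is at least one, and are zero for the others. Equation (15) gives the claim.
- If $i>1$ and $a_i\ne a_{i-1}$, then $[v_a](t_{i-1})=0$. The jumps $[u_{aq}](t_{i-1})$ equal $[v_{a_{i-1}q}](t_{i-1})$ for the nonempty set of paths that pass from $a_{i-1}$ to $a_i$, and are zero for the others. Equation (15) and induction give the claim, with $\ell_i=\ell_{i-1}$.
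- If $a_i=a_{i-1}$, then no $u_{aq}$ jumps at $t_{i-1}$. The right side of (15) is $\eta[v_a](t_{i-1})$ times a factor between two positive constants. The claim follows, with $\ell_i=\ell_{i-1}+1$.

Summing over $p$ shows that $[v_{a_k}](t_k)\ne0$ for small $\eta$. There are finitely many signals, so one small $\eta$ serves for all of them. This proves (ii).

Finally, deleting the last arc of a chain shows that $W(t+\delta)\le|A|(W(t)+1)$. Hence $Q(N+1)\le(|A|+1)Q(N)+|A|$, and $Q(N)/Q(N-h)$ is bounded for large $N$. □

## 3.3 Consequences

Suppose first that the relation $\to$ has no cycle, and let $d$ be the largest number of distinct arcs in a chain. A chain is specified by one of finitely many sequences of distinct arcs and by the number of repetitions of each. Hence $W(t)=\Theta(t^d)$, and the worst case is $\Theta(N^{d+1})$.

If $\to$ has a cycle, a chain can choose repeatedly between staying on an arc and going around the cycle. The worst case is then exponential in $N$. For example, take a directed triangle with its three two-arc paths and $\beta_a=\delta=1$. There are $3\cdot2^{k-1}$ chains of $k$ arcs, and the worst case is $\Theta(2^N)$.

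Farver's Theorem 5 bounds the number of exit breakpoints of an arc by $\lceil T/\Delta\rceil$ plus the number of entrance breakpoints. For a single arc with $\beta_a=\delta=1$, this is at most $2N+1$. Theorem 5(ii) above gives at least $(N-2)(N-3)/2$ jumps, which is larger for $N\ge9$. The additive bound is therefore incorrect. Each entrance breakpoint can start its own sequence of exit breakpoints.

# CHAPTER 4

# CONCLUSIONS AND FURTHER DIRECTIONS OF RESEARCH

For positive, nondecreasing, Lipschitz arc performance functions, $\rho_L$ is the largest bound on the loads that guarantees FIFO on all networks with paths of at most $L$ arcs. It is also the largest bound that gives a uniform Lipschitz constant for path travel times, even when all arcs are affine. For piecewise affine functions and stepwise demand, the solution can be computed exactly at any load.

The threshold is a worst case over networks, and it is small when paths are long. A particular network may behave well at much higher loads. Finding the exact threshold for a given topology is a natural next problem.

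Theorem 5 is restricted to affine arcs and grids with $\delta\le\Delta$. We have not determined the worst case for coarser grids or for piecewise affine functions. Since exponentially many breakpoints can occur at loads where Theorem 3 applies, it would also be useful to know whether small breakpoints can be discarded during loading with a comparably uniform error bound.

# REFERENCES

J. C. R. Bennett, K. Benson, A. Charny, W. F. Courtney and J.-Y. Le Boudec (2002). Delay Jitter Bounds and Packet Scale Rate Guarantee for Expedited Forwarding. *IEEE/ACM Transactions on Networking* 10 (4), pp. 529–540.

I. Chabini and S. Kachani (1999). An Analytical Dynamic Network Loading Model: Formulation, Analysis and Solution Algorithms. Internal Report, as cited in Farver (2001).

A. Charny and J.-Y. Le Boudec (2000). Delay Bounds in a Network with Aggregate Scheduling. *Quality of Future Internet Services*, Lecture Notes in Computer Science 1922, pp. 1–13.

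C. F. Daganzo (1995). Properties of Link Travel Time Functions Under Dynamic Loads. *Transportation Research Part B* 29 (2), pp. 95–98.

J. M. Farver (2001). Continuous Time Algorithms for a Variant of the Dynamic Traffic Assignment Problem. Masters Thesis, Massachusetts Institute of Technology.

T. L. Friesz, D. Bernstein, T. E. Smith, R. L. Tobin and B. W. Wie (1993). A Variational Inequality Formulation of the Dynamic Network User Equilibrium Problem. *Operations Research* 41 (1).

K. Han and T. L. Friesz (2012). Continuity of the Effective Path Delay Operator for Networks Based on the Link Delay Model. arXiv:1211.4621.

F. Meunier and N. Wagner (2008). Dynamic Assignment: There Is an Equilibrium! arXiv:0810.2486.

X. Nie and H. M. Zhang (2005). Delay-Function-Based Link Models: Their Properties and Computational Issues. *Transportation Research Part B* 39 (8), pp. 729–751.

Y. W. Xu, J. H. Wu, M. Florian, P. Marcotte and D. L. Zhu (1999). Advances in the Continuous Dynamic Network Loading Problem. *Transportation Science* 33 (4), pp. 341–353.

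D. L. Zhu and P. Marcotte (2000). On the Existence of Solutions to the Dynamic User Equilibrium Problem. *Transportation Science* 34 (4), pp. 402–414.
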